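# Near-Optimal Constrained Stochastic Convex Optimization with XOR-Minorant Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decision problems require minimizing a convex expected cost, subject to constraints, over a distribution that is hard to sample. XOR-Projected Gradient Descent (XOR-PGD) uses a constant-factor sampler built on NP oracles, and its stated rate for strongly convex objectives is $O(1/K)$. We propose XOR-Minorant Refinement (XOR-MR), which uses a sampler of the same accuracy and beats this Monte Carlo rate. Let $K$ count every copy of the model given to the sampler. In dimension $d$, once $K$ exceeds $d$ by logarithmic factors, XOR-MR returns a feasible point with expected error $\tilde O(d/K^2)$. It needs no smoothness, and only a first moment of the subgradients. We also prove a lower bound for all algorithms that use sampling, NP or MAP oracles. As a result, the optimal error for $L$-Lipschitz, $\mu$-strongly convex objectives is $\frac{L^2}{\mu}\min\{1/K,\,d/K^2\}$ up to logarithmic factors, in every dimension.

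## 1 INTRODUCTION

Stocking a warehouse or reinforcing a road network before uncertain events occur leads to a constrained stochastic convex program:
$$OPT=\min_{x\in C}F(x),\qquad F(x)=\mathbb E_{\theta\sim p}\,f(x,\theta).\tag{1}$$
Here $C\subset\mathbb R^d$ and each $f(\cdot,\theta)$ are convex. The distribution $p$ is known only through an unnormalized weight, as in a Markov random field.

Building on XOR-SGD [Ding and Xue, 2021], Ding, Wang, Ma and Xue [2022] proposed XOR-PGD, which feeds the output of XOR-Sampling [Ermon et al., 2013] to projected gradient descent. Their main result states an $O(1/K)$ rate for strongly convex objectives. That statement needs a repair, which we give in Section 2.3. The repaired rate is the classical one [Lacoste-Julien et al., 2012]. It is optimal for stochastic gradient oracles [Agarwal et al., 2012], and we know of no faster published rate for (1) with NP oracles. An XOR sampler, however, also accepts weights that involve $f$ and several copies of $\theta$. This paper determines how much that freedom is worth.

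XOR-MR writes each $f(\cdot,\theta)$ as a quadratic lower bound, called a *minorant*, plus a nonnegative residual. The average minorant is described by one mean vector, which we estimate with error $\tilde O(\sqrt d/M)$ from $M$ copies of the model. The residual needs only constant relative accuracy. With $\tilde O(d)$ importance samples from it, we build new minorants whose residual near the optimum is smaller by a constant factor. Only logarithmically many accurate means are therefore needed.

In *approximate counting*, replicating a formula to sharpen a constant-factor estimate goes back to Stockmeyer [1983]; see Cade [2018] for a query version. Applying this to each gradient coordinate inside a cutting-plane method suggests a cost of order $d^2/\sqrt\epsilon$ for error $\epsilon$. Our main task is to reach the optimal $\sqrt{d/\epsilon}$. Xue et al. [2016] obtain constant-factor approximations for marginal MAP with NP oracles. *Augmented probability simulation* samples decisions jointly with scenarios [Bielza et al., 1999; Ekin et al., 2014], and our mean estimator uses this idea. With *quantum oracles*, a different model, the rate $\sqrt d/M$ for means is due to Cornelissen et al. [2022]. Quantum speedups for convex objectives were found by Sidford and Zhang [2023], and Marsden et al. [2025] reach $\tilde O(d/\epsilon)$ queries.

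On the optimization side, Carmon et al. [2023] analyze empirical risk minimization by splitting each loss at the unknown optimum into a linear part and a nonnegative part. We construct such a split algorithmically. Using one accurate mean per epoch follows SVRG [Johnson and Zhang, 2013]. Our inner loop combines centers of gravity [Levin, 1965] with continuous exponential weights [Hazan et al., 2007].

Let $G$ bound the expected norm of a subgradient. **XOR-MR reaches error $\epsilon$ at cost $\tilde O(d+G\sqrt{d/(\mu\epsilon)})$. On Lipschitz objectives, the better of XOR-MR and the repaired XOR-PGD is optimal up to logarithmic factors for every $d$ and $\epsilon$.** These results concern oracle cost. Our queries are larger than those of XOR-PGD and are charged by size, but we make no claim about solver running time.

**Notations** Norms are Euclidean, and $a^+=\max\{a,0\}$. We write $\mathrm{sd}$ for standard deviation and $\varphi_s$ for the density of $N(0,s^2I)$. The constants $c_1,c_2,c_3$ and those in $O(\cdot)$ are absolute. The notation $\tilde O$ also hides logarithmic factors.

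## 2 PRELIMINARIES

### 2.1 Distribution and Objective

Let $p(\theta)\propto w(\theta)$ on $\{0,1\}^n$. The set $C$ is known, compact and convex. After restricting to its affine hull, we may assume that it has nonempty interior. We are given subgradients $g(x,\theta)$ and constants $\mu,G>0$ such that, for all $x,y\in C$,
$$f(y,\theta)\ge \ell_{x,\theta}(y):=f(x,\theta)+\langle g(x,\theta),y-x\rangle+\tfrac\mu2\|y-x\|^2,\qquad \mathbb E_p\|g(x,\theta)\|\le G.\tag{2}$$
We call the problem *$L$-Lipschitz* if $\|g\|\le L$ everywhere, in which case we can take $G=L$.

Averaging (2) shows that $F$ is $G$-Lipschitz and that $F-OPT\le G^2/(2\mu)$ on $C$. Adding the averaged inequalities for $(x,y)$ and $(y,x)$ shows that $C$ has diameter at most $2G/\mu$.

### 2.2 XOR-Sampling and Its Cost

An *evaluation* at $(x,\theta)$ returns $w(\theta)$, $f(x,\theta)$ and $g(x,\theta)$, and costs 1.

**Definition 1.** A *query of size $m\ge1$* is a deterministic program that computes a weight $W(z)\ge0$, for $z$ in a finite set, using at most $m$ evaluations. It costs $m$. Conditionally on the past, the sampler returns $z$ with a probability $q(z)$ satisfying
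$$\frac1c\,\frac{W(z)}{\sum_{z'}W(z')}\le q(z)\le c\,\frac{W(z)}{\sum_{z'}W(z')},\qquad 1\le c\le\sqrt2.\tag{3}$$

This is the guarantee used by Ding et al. [2022], with $c=\rho\kappa$ in their notation and failed calls repeated. The deviation within (3) may be adversarial. The size of a query counts the copies of the model inside it, so $T$ iterations of XOR-PGD with batch size $N$ cost $2TN$.

As usual in oracle complexity, arithmetic is exact and is not charged. For XOR-MR this includes computing the mean and covariance of explicitly known log-concave densities.

### 2.3 XOR-PGD

Let $G_2^2$ be the largest variance of $g(x,\theta)$ plus the largest squared norm of its mean, so that $\mathbb E\|g(x,\theta)\|^2\le G_2^2$. For step sizes $t_k=2c/(\mu(k+1))$ and weighted averaging, Corollary 1 of Ding et al. [2022] states that
$$\mathbb EF(\hat x)-OPT\le\Big(\frac{c^4L^2}{\mu}+\frac{c\,G_2^2}{\mu N}\Big)\frac1{T+1}.$$

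This does not follow from (3). Take $C=[0,1]$, $f=\frac12(x-\theta)^2$ and $p$ uniform on $\{0,1\}$. A sampler that independently returns 1 with probability $0.6$ satisfies (3) with $c=\sqrt2$. Once $t_k\le1$ the projection is inactive, and $\mathbb Ex_{k+1}=(1-t_k)\mathbb Ex_k+0.6\,t_k$. Hence $\mathbb E\hat x\to0.6$, and the limiting error is at least $0.005$. The proof there needs the expected gradient estimate to have the sign of the true gradient, which fails here at $x=0.55$.

Drawing all scenarios in one call restores the rate.

**Theorem 1.** *Under (2), expected error $2cG_2^2/(\mu(T+1))$ is attainable at cost $2T$.*

*Proof.* With $T$ independent scenarios from $p$, projected subgradient descent with steps $2/(\mu(k+1))$ and weighted averaging has expected error at most $2G_2^2/(\mu(T+1))$ [Lacoste-Julien et al., 2012, Section 3.2]. Draw the scenarios instead by one query with weight $\prod_{k\le T}w(\theta_k)$. The error is nonnegative, so by (3) its expectation grows by a factor of at most $c$. ∎

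## 3 XOR-MINORANT REFINEMENT

By translating and rescaling, we assume in the algorithms and proofs of this section that $G=\mu=1$ and $0\in C$. Then $\|x\|\le2$ and $F(x)-OPT\le\frac12$ on $C$.

XOR-MR relies on three lemmas, proved in the appendix. Let $\pi$ be a distribution on a finite set and $v$ a function on that set. We call $(\pi,v)$ *$h$-computable* if $v(\omega)$ and an unnormalized weight for $\pi(\omega)$ can be computed with $h$ evaluations. Let $0<\beta<\frac12$.

**Lemma 1.** *Let $(\pi,v)$ be $h$-computable, with $v\ge0$ and $\mathbb E_\pi v$ in a known interval $[v_0,v_1]$, $v_0>0$. We can output $\hat v\in[v_0,v_1]$ that is within a factor $1.005$ of $\mathbb E_\pi v$ with probability at least $1-\beta$. This takes $O(\log(2v_1/v_0))$ queries and costs $O(h\log^2(v_1/(v_0\beta)))$.*

**Lemma 2.** *Let $(\pi,a)$ be $h$-computable, with $a(\omega)\in\mathbb R^d$ and $\mathbb E_\pi\|a\|\le A$ for a known $A$. Let $M\ge2$ be a power of two. With $O(\log M)$ queries and cost $O(hM)$, we can output $\hat a$ such that, with probability at least $1-\beta$,*
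$$\|\hat a-\mathbb E_\pi a\|=O\big(A\sqrt d\,\log(M/\beta)/M\big).$$

**Lemma 3.** *Let $B=4000$. There is an absolute constant $\eta\in(0,0.01]$ with the following property. Let $\nu$ be a log-concave probability density with mean $x$, and let $Y,P$ be affine functions with $Y(x)=0$ and $P(x)=1$.*

*(a) If $\mathrm{sd}_\nu(Y)>B$, then $\nu(Y\le2)\le3/4$.*

*(b) If $\mathrm{sd}_\nu(Y)\le B$ and $\lambda=\mathbf 1[\mathrm{sd}_\nu(P)\le B]$, then $\Lambda=Y+\lambda P+0.02P^+-1.02$ satisfies $\mathbb E_\nu e^{-\eta\Lambda}\le e^{0.005\eta}$.*

### 3.1 One Refinement

A *minorant family* $(\pi,m)$ consists of a finite distribution $\pi$ on tuples $\omega=(\theta,\dots)$ with $\theta$-marginal $p$, together with functions
$$m_\omega(y)=\tfrac12\|y\|^2+\langle a_\omega,y\rangle+b_\omega\le f(y,\theta)\qquad(y\in C).$$
For a tolerance $\delta>0$, define the shifted residual and its mean:
$$D(y,\omega)=f(y,\theta)-m_\omega(y)+\delta\ \ge\delta,\qquad \bar D(y)=\mathbb E_\pi D(y,\omega).$$

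Algorithm 1 maintains a density $\nu_t$ on $C$ with mean $x_t$. For every $\omega$, put
$$u_{t,\omega}=\ell_{x_t,\theta}-m_\omega+\delta,\qquad P_{t,\omega}=\frac{u_{t,\omega}}{D(x_t,\omega)},\qquad \lambda_{t,\omega}=\mathbf 1[\mathrm{sd}_{\nu_t}(P_{t,\omega})\le B].$$
The quadratic terms cancel, so $P_{t,\omega}$ is affine, and $P_{t,\omega}(x_t)=1$. The candidate new minorant is
$$m'_{\omega,t}=\begin{cases}\ell_{x_t,\theta}&\text{if }\lambda_{t,\omega}=1,\\ m_\omega&\text{otherwise.}\end{cases}$$
Thus a tangent replaces the old minorant only if their difference varies moderately under $\nu_t$. A steeper tangent is used only to shrink $\nu_t$.

> **Algorithm 1: Refine$(\pi,m,\delta,H)$**
>
> 1. Estimate $\bar a=\mathbb E_\pi a_\omega$ by $\hat a$, to accuracy $\sqrt\delta$ (Lemma 2). Let $\nu_1$ be uniform on $C$.
> 2. For $t=1,2,\dots$, stopping after the first round $T$ with $S:=\sum_{t\le T}\alpha_t\ge H/\delta$:
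>    - Let $x_t$ be the mean of $\nu_t$. Estimate $D_t=\bar D(x_t)$ by $\hat D_t\ge\delta$, within a factor $1.005$ (Lemma 1).
>    - Set $Y_t(y)=\langle x_t+\hat a,\,y-x_t\rangle/\hat D_t$.
>    - *Cut round.* If $\mathrm{sd}_{\nu_t}(Y_t)>B$, set $\alpha_t=0$ and let $\nu_{t+1}$ be $\nu_t$ conditioned on $Y_t\le2$.
>    - *Sampling round.* Otherwise set $\alpha_t=1/\hat D_t$, and draw $\omega_t$ with weight $\pi(\omega)D(x_t,\omega)$. Let $\nu_{t+1}\propto\nu_te^{-\eta\Lambda_t}$, where
>    $$\Lambda_t=Y_t+\lambda_{t,\omega_t}P_{t,\omega_t}+0.02P_{t,\omega_t}^+-1.02.$$
> 3. Return $\hat x=\sum_t\alpha_tx_t/S$ and the family $(\pi',m')$ with $\pi'(\omega,t)=\pi(\omega)\alpha_t/S$.

Each $\Lambda_t$ is convex, so each $\nu_t$ is log-concave.

For the analysis, let $x^*$ be the minimizer of $F$, fix $\tau\in(0,1/3]$, and set $C_\tau=(1-\tau)x^*+\tau C$. Write $\mathbb E_y$ for the uniform average over $y\in C_\tau$. We measure a family by
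$$\Phi(\pi,m)=\mathbb E_y\,\mathbb E_\pi\big[f(y,\theta)-m_\omega(y)\big]\ \ge0.$$

**Theorem 2.** *Let $\delta\ge\tau$ and $H=d\log(1/\tau)/\eta$. Suppose that $\hat a$ and the $\hat D_t$ come from estimators that always meet their stated accuracy. Let $\Phi$ and $\Phi'$ be the values of the input and output families. Then*
$$\mathbb E\big[F(\hat x)-OPT+0.7\,\Phi'\big]\le0.46\,\Phi+2.5\,\delta,\qquad \mathbb ET\le\frac{100H}{\delta}(0.46\,\Phi+2.5\,\delta).$$

*Proof.* Put $\Delta_t=F(x_t)-OPT\ge0$ and $\Phi'_t=\mathbb E_y\mathbb E_\pi[f(y,\theta)-m'_{\omega,t}(y)]\ge0$.

*Step 1: cuts never remove $C_\tau$.* Let $\bar m=\mathbb E_\pi m_\omega=F-\bar D+\delta$. For $y\in C_\tau$, convexity gives $F(y)\le OPT+\delta/2$. Therefore
$$\begin{aligned}\hat D_tY_t(y)&=\bar m(y)-\bar m(x_t)-\tfrac12\|y-x_t\|^2+\langle\hat a-\bar a,\,y-x_t\rangle\\&\le\bar m(y)-\bar m(x_t)+\delta/2\\&\le D_t-\bar D(y)-\Delta_t+\delta.\end{aligned}\tag{4}$$
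Since $\bar D\ge\delta$, we get $Y_t\le D_t/\hat D_t<2$ on $C_\tau$.

*Step 2: a pathwise inequality.* Apply the first $r$ updates to $\nu_1$ without normalizing. Suppose that $r_c$ of them are cuts and $r_s$ are sampling rounds. By Lemma 3, the remaining mass is at most $(3/4)^{r_c}e^{0.005\eta r_s}$.

The set $C_\tau$ has initial mass $\tau^d$ and is never cut. By Jensen's inequality, the remaining mass is at least $\tau^d\exp(-\eta\sum_t\mathbb E_y\Lambda_t(y))$, where the sum runs over sampling rounds. Taking logarithms and using $\log(4/3)/\eta\ge0.01$ gives
$$0.01\,r_c\le H+\sum_{t\le r\text{ sampling}}\big(\mathbb E_y\Lambda_t(y)+0.005\big).\tag{5}$$

*Step 3: the expected loss of a sampling round.* For $y\in C$ we have
$$u_{t,\omega}(y)^+\le D(y,\omega),\qquad \lambda_{t,\omega}u_{t,\omega}(y)\le D(y,\omega)-\big(f(y,\theta)-m'_{\omega,t}(y)\big).$$
The first inequality follows from (2). The second is an equality if $\lambda_{t,\omega}=1$, and reads $0\le\delta$ otherwise.

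Let $\mathbb E_t$ denote expectation given everything before the draw of $\omega_t$. By (3), the probability of drawing $\omega$ is within a factor $c$ of $\pi(\omega)D(x_t,\omega)/D_t$. Both $D$ and $f-m'$ are nonnegative, and $\mathbb E_y\bar D(y)=\Phi+\delta$. Hence
$$\mathbb E_t\mathbb E_y\big[\lambda_{t,\omega_t}P_{t,\omega_t}+0.02P_{t,\omega_t}^+\big]\le\frac{1.02\,c\,(\Phi+\delta)-\Phi'_t/c}{D_t}\le\alpha_t\big(1.45(\Phi+\delta)-0.7\,\Phi'_t\big).$$
Here we used $1.005\cdot1.02\sqrt2<1.45$ and $1/(1.005\sqrt2)>0.7$. By (4), $\mathbb E_yY_t\le1.005-\alpha_t(\Phi+\Delta_t)$. Adding the two bounds gives
$$\mathbb E_t\mathbb E_y\Lambda_t+0.005\le-0.01+\alpha_t\big(0.45\,\Phi+1.45\,\delta-\Delta_t-0.7\,\Phi'_t\big).\tag{6}$$

*Step 4: summing.* Since $\alpha_t\le1/\delta$ and $H\ge100$, the sum of the $\alpha_t$ never exceeds $1.01H/\delta$. Take expectations in (5) at time $\min\{T,r\}$ and apply (6). This is valid because whether round $t$ occurs, and its type, are decided before its draw. All terms are bounded for a fixed instance, since $\|g(x,\theta)\|\le1/p(\theta)$ on the support of $p$. Letting $r\to\infty$, monotone convergence gives
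$$\mathbb E\Big[0.01\,T+\sum_{t\le T}\alpha_t(\Delta_t+0.7\,\Phi'_t)\Big]\le H+\frac{1.01H}{\delta}(0.45\,\Phi+1.45\,\delta)\le\frac H\delta(0.46\,\Phi+2.5\,\delta).$$
This bounds $\mathbb ET$. Finally, $F(\hat x)-OPT\le\sum_t\alpha_t\Delta_t/S$ and $\Phi'=\sum_t\alpha_t\Phi'_t/S$. Since $S\ge H/\delta$, the first claim follows. ∎

Theorem 2 shows why the sampler's bias leaves no error floor. The factor $c$ multiplies only residuals, and these shrink from one refinement to the next.

### 3.2 The Full Algorithm

Given a target $\epsilon\le1$, let $\delta_j=(5/6)^j$, and let $J$ be the least index with $\delta_J\le\epsilon/15$. Set
$$\tau=\frac{\delta_J}3,\quad H=\frac{d\log(1/\tau)}\eta,\quad T_0=1400(J+1)H,\quad T_{\max}=\Big\lceil\frac{T_0}{\delta_J}\Big\rceil,\quad\beta=\frac{\delta_J}{T_{\max}+J+1}.$$

> **Algorithm 2: XOR-MR**
>
> 1. Start with $\pi=p$ and $m_\theta=\ell_{0,\theta}$.
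> 2. For $j=0,\dots,J$, set $(\hat x,\pi,m)\gets\text{Refine}(\pi,m,\delta_j,H)$, with failure probability $\beta$ for each estimate. If the total number of rounds would exceed $T_{\max}$, return $0$.
> 3. Return $\hat x$.

**Theorem 3 (Main).** *Assume (2) and (3). Let $0<\epsilon\le G^2/\mu$ and $\mathcal L=\log(2dG^2/(\mu\epsilon))$. XOR-MR always returns a point $\hat x\in C$, and $\mathbb EF(\hat x)-OPT\le\epsilon$. It makes $O(d\mathcal L^3)$ queries in expectation, and its expected cost is*
$$O\Big(G\sqrt{\frac d{\mu\epsilon}}\;\mathcal L^3+d\,\mathcal L^5\Big).$$

*Proof.* The output is $0$ or a convex combination of points of $C$, so it is feasible.

*The estimators apply.* In epoch $j$ we have $\omega=(\theta,t_1,\dots,t_j)$. Under $\pi$, the indices have known laws and are independent of $\theta$. The minorant $m_\omega$ is one of the functions $\ell_{z_i,\theta}$, $0\le i\le j$. Here $z_0=0$, and $z_i$ is the stored mean from round $t_i$ of epoch $i-1$. Which one it is can be decided from these $j+1$ functions and the stored covariances. Hence all quantities used in epoch $j$ are $(j+1)$-computable.

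For $x,z\in C$ we have $\mathbb E_p\|g(z,\theta)-z\|\le3$ and
$$\mathbb E_p[f(x,\theta)-\ell_{z,\theta}(x)]\le2\|x-z\|-\tfrac12\|x-z\|^2\le2.$$
Bounding the selected term by the sum of all $j+1$ nonnegative terms gives
$$\mathbb E_\pi\|a_\omega\|\le3(j+1),\qquad \delta_j\le D_t\le2j+3.\tag{7}$$
These are the bounds that Lemmas 1 and 2 require.

*Error.* Consider an ideal run with no cap on the rounds, in which every inaccurate estimate is replaced by the true value. Let $\Phi_j$ be the value of the family entering epoch $j$. We have $\Phi_0\le2$, and Theorem 2 gives
$$\mathbb E\Phi_{j+1}\le\tfrac23\,\mathbb E\Phi_j+4\delta_j.$$
By induction, $\mathbb E\Phi_j\le24\delta_j$. Applying Theorem 2 again, the ideal run has expected error at most $14\delta_J$, and it uses at most $T_0$ rounds in expectation.

Couple the real run to the ideal run. They differ only if one of at most $T_{\max}+J+1$ estimates fails, or if the ideal run exceeds $T_{\max}$ rounds. Each event has probability at most $\delta_J$. Every feasible point has error at most $\frac12$, so the real expected error is at most $15\delta_J\le\epsilon$.

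*Cost.* The real run uses at most $T_0+2\delta_JT_{\max}=O(d\mathcal L^2)$ rounds in expectation. By (7) and Lemma 1, a round takes $O(\mathcal L)$ queries and costs $O(\mathcal L^3)$. By (7) and Lemma 2, the mean in epoch $j$ needs $M=O(\mathcal L^2\sqrt{d/\delta_j})$. It therefore takes $O(\mathcal L)$ queries and costs $O(\mathcal L^3\sqrt{d/\delta_j})$. These costs form a geometric series with sum $O(\mathcal L^3\sqrt{d/\epsilon})$. Undoing the normalization completes the proof. ∎

Neither the variance nor the largest subgradient appears in Theorem 3. Plain sampling from $p$ has no uniform rate under (2) alone, because a scenario too rare to be drawn can determine the minimizer.

## 4 LOWER BOUND

We now allow an exact sampler ($c=1$). We also allow MAP queries, which return the first maximizer of $W$ and its value, again at a cost equal to the query size. MAP queries include NP queries that return a witness.

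**Theorem 4.** *Let $d,K\ge1$. Suppose an algorithm has expected cost at most $K$ on every $L$-Lipschitz, $\mu$-strongly convex problem in dimension $d$. Then on some such problem its expected error is at least*
$$10^{-6}\,\frac{L^2}\mu\min\Big\{\frac1K,\frac d{K^2}\Big\}.$$
*This holds even for quadratic objectives and uniform $p$.*

The proof combines the exponential-race form of the Gumbel-max trick with the standard argument that narrow DNFs have small average sensitivity (see Boppana [1997]).

*Proof.* By scaling, take $L=2$ and $\mu=1$. Let $k$ be the largest power of two with $k\le\min\{d,K\}$. Put $\gamma=k/(24K)$, and let $N\ge24/\gamma^2$ be a power of two. Scenarios $\theta=(i,l)$ are uniform on $[k]\times[N]$. An instance is a table $s$ of signs $s_\theta\in\{\pm1\}$, with $C$ the unit ball and
$$f(x,\theta)=\tfrac12\|x-s_\theta e_i\|^2.$$
Write $\bar s_i=\frac1N\sum_ls_{i,l}$. Then $x^*=\frac1k\sum_i\bar s_ie_i$ and $F(x)-OPT=\frac12\|x-x^*\|^2$.

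*Few signs affect the output.* Implement each sampler call by returning the first maximizer of $W(z)/E_z$, with fresh independent standard exponential variables $E_z$. This gives an exact sample. Fix all these variables and the algorithm's own randomness. Let $\mathcal R(s)$ be the set of scenarios that are evaluated either directly or by a query program *on the element returned for that query*. Then $|\mathcal R(s)|$ is at most the cost of the run.

Suppose that $s$ and $s'$ differ only at $\theta$ and lead to different outputs. We claim that $\theta\in\mathcal R(s)\cup\mathcal R(s')$. Consider the first answer on which the two runs differ. If it answers a direct evaluation, the claim is clear. Otherwise the same query returns $z$ in one run and $z'$ in the other. If $\theta$ lies in neither set, then $W(z)$ and $W(z')$ are each the same under both tables. The two runs then select the same element with the same weight, a contradiction.

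*A correlation bound.* Draw $\xi$ uniformly from $[-1,1]^k$. Given $\xi$, draw the signs independently with $\mathbb Es_{i,l}=\gamma\xi_i$. Let $\hat\xi\in[-1,1]^k$ be any function of the output, and put $\psi_i(\xi)=\mathbb E[\hat\xi_i\mid\xi]$. Each sign takes each value with probability at least $1/4$. Differentiating the product measure and using the claim gives
$$\partial_i\psi_i=\frac\gamma2\sum_l\mathbb E\big[\hat\xi_i|_{s_{i,l}=1}-\hat\xi_i|_{s_{i,l}=-1}\,\big|\,\xi\big]\le4\gamma\sum_l\Pr\big[(i,l)\in\mathcal R(s)\mid\xi\big].$$
Integration by parts gives $\mathbb E[\xi_i\psi_i]=\mathbb E[\frac12(1-\xi_i^2)\,\partial_i\psi_i]$. Summing over $i$,
$$\mathbb E\langle\xi,\hat\xi\rangle\le2\gamma K=k/12.\tag{8}$$
Hence $\mathbb E\|\hat\xi-\xi\|^2\ge k/3-k/6=k/6$.

*The error.* Let $\hat\xi_i$ be $k\hat x_i/\gamma$ clipped to $[-1,1]$. Clipping does not increase the distance to $\xi$, and $\mathbb E\|\bar s/\gamma-\xi\|^2\le k/(N\gamma^2)\le k/24$. Therefore
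$$\frac k6\le\frac{2k^2}{\gamma^2}\,\mathbb E\|\hat x-x^*\|^2+\frac k{12}.$$
So the expected error, averaged over tables, is at least $\gamma^2/(48k)=k/(27648K^2)$. Since $k\ge\frac12\min\{d,K\}$ and $L^2/\mu=4$, the theorem follows. ∎

**Corollary 1.** *For $L$-Lipschitz, $\mu$-strongly convex problems in any dimension $d$, and for $0<\epsilon<10^{-6}L^2/\mu$, the optimal expected cost of expected error $\epsilon$ is*
$$\tilde\Theta\Big(\min\Big\{\frac{L^2}{\mu\epsilon},\ L\sqrt{\frac d{\mu\epsilon}}\Big\}\Big).$$

*Proof.* Theorem 4 gives the lower bound. If $L^2/(\mu\epsilon)\le d$, use Theorem 1. Otherwise $d\le L\sqrt{d/(\mu\epsilon)}$, and Theorem 3 gives the upper bound. ∎

The method also covers objectives that are not strongly convex, such as the piecewise linear inventory cost studied by Ding et al. [2022].

**Corollary 2.** *Suppose that (2) holds with $\mu=0$ and that $C$ has diameter at most $R$. Expected error $\epsilon\le GR$ is attainable at expected cost $\tilde O(d+GR\sqrt d/\epsilon)$. This is optimal up to logarithmic factors when $\epsilon<GR/(480\sqrt d)$.*

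*Proof.* For the upper bound, fix $x_0\in C$, add $\frac{\epsilon}{2R^2}\|x-x_0\|^2$ to $f$, and apply Theorem 3 with accuracy $\epsilon/2$.

For the lower bound, take $G=1$, $R=2$ and $K\ge d$. Use the random tables above with $C=[-d^{-1/2},d^{-1/2}]^d$, $f=-s_\theta x_i$ and $\hat\xi_i=\sqrt d\,\hat x_i$. The error is $\frac1{k\sqrt d}\sum_i(|\bar s_i|-\bar s_i\hat\xi_i)$. We have $\mathbb E|\bar s_i|\ge\gamma/2$ and $\mathbb E|\bar s_i-\gamma\xi_i|\le\gamma/\sqrt{24}$. By (8), the expected error is at least
$$\frac\gamma{\sqrt d}\Big(\frac12-\frac1{12}-\frac1{\sqrt{24}}\Big)\ge\frac{\sqrt d}{240K}.$$
For $\epsilon<1/(240\sqrt d)$, this rules out cost at most $d$ and forces cost at least $\sqrt d/(240\epsilon)$. ∎

## 5 CONCLUSION

We determined the oracle cost of constrained stochastic strongly convex optimization with an XOR sampler, up to logarithmic factors. The rate $1/K$ is optimal while $K\le d$. Beyond that point the optimal rate is $d/K^2$, and XOR-MR attains it without smoothness and with only a first moment. Exact sampling and MAP oracles do not improve it further. Our constants are large, and we have run no experiments. Removing the logarithmic factors and finding a version that suits practical solvers remain open.

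# Appendix

## A XOR-Sampling for Mean Estimation

In the weights below, $\pi$ may be replaced by its unnormalized version, since this only multiplies $W$ by a constant.

### A.1 Proof of Lemma 1

We use Stockmeyer's replication argument. Let $\bar v=\mathbb E_\pi v$. To compare $\bar v$ with a threshold $t$, query
$$W(b,\omega_1,\dots,\omega_N)=\prod_{i\le N}\pi(\omega_i)\cdot\begin{cases}\prod_{i\le N}v(\omega_i)&b=1,\\ t^N&b=0.\end{cases}$$
The total weights of $b=1$ and $b=0$ have ratio $(\bar v/t)^N$. If $|\log(\bar v/t)|\ge0.002$, the returned bit indicates the wrong side with probability at most $ce^{-0.002N}$.

Use this test to bisect $[\log v_0,\log v_1]$ down to length at most $0.002$. This takes at most $r=O(\log(2v_1/v_0))$ tests. With $N=O(\log(r/\beta))$, no test errs in the above sense, except with probability $\beta$. In that case $\log\bar v$ stays within $0.002$ of the current interval. Any point of the final interval is then within $0.004<\log1.005$ of $\log\bar v$. ∎

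### A.2 A Margin Bound

The next lemma is a PAC-Bayes margin bound in the style of Langford and Shawe-Taylor [2002].

**Lemma 4.** *Let $v,v_1,\dots,v_M$ be independent and identically distributed in the unit ball. With probability at least $1-\beta/4$, every $u$ with $\max_j|\langle u,v_j\rangle|\le0.4$ satisfies*
$$\mathbb E_v\big(|\langle u,v\rangle|-0.8\big)^+\le c_1\|u\|^2\log(M/\beta)/M.$$

*Proof.* For $i\ge0$, put $t_i=0.8\cdot2^i$, $\beta_i=2^{-i-3}\beta$ and $\sigma_i^2=t_i^2/(8\log4M)$. Define
$$r_i(z)=\Pr_v[|\langle z,v\rangle|>t_i],\qquad S_i=\{z:\max_j|\langle z,v_j\rangle|\le t_i\}.$$
For fixed $z$ we have $\Pr[z\in S_i]\le e^{-Mr_i(z)}$. By Markov's inequality and a union bound, with probability at least $1-\beta/4$,
$$\int_{S_i}e^{Mr_i(z)}\varphi_{\sigma_i}(z)\,dz\le1/\beta_i\qquad\text{for all }i.$$

The symmetric set $S_i/2$ contains $u$. Its $\varphi_{\sigma_i}$-measure is at least $1-2Me^{-t_i^2/(8\sigma_i^2)}=\frac12$. For $z\in S_i/2$, both points $u\pm z$ lie in $S_i$, and $r_i(u+z)+r_i(u-z)\ge r_i(u)$. Pairing these points and using the AM–GM inequality gives
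$$\frac1{\beta_i}\ge\frac12\exp\Big(\frac{Mr_i(u)}2-\frac{\|u\|^2}{2\sigma_i^2}\Big).$$
Since $r_i(u)=0$ unless $\|u\|>t_i$, it follows that
$$r_i(u)\le\frac{\|u\|^2}{Mt_i^2}\big(8\log4M+2\log(2/\beta_i)\big).$$
The expectation in the lemma is at most $\sum_it_ir_i(u)$. Summing this series proves the claim. ∎

### A.3 Proof of Lemma 2

We first estimate $\bar v=\mathbb E_\pi v$ for a function with $\|v(\omega)\|\le1$. Each stage samples approximately from a Gaussian centered at a multiple of the current error, and uses the sample to correct the estimate.

*Step 1: a good set.* Make one query with weight $\pi^{\otimes M}$, and evaluate the resulting vectors $v_1,\dots,v_M$. By (3), the conclusion of Lemma 4 fails with probability at most $c\beta/4\le\beta/2$. Fix an outcome for which it holds. For the analysis only, define
$$Q=\Big\{y:\ \|y\|\le\sqrt d,\ \ \max_j|\langle y,v_j\rangle|\le0.1,\ \ \mathbb E_\pi\big(|\langle y,v\rangle|-0.1\big)^+\le1/M\Big\}.$$
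This set is compact, convex and symmetric, and it contains the ball of radius $0.1$.

Put $s^{-2}=c_2\log(M/\beta)$, with $c_2\ge8c_1$ large enough that $s\le1/8$. Let $y\sim N(0,16s^2I)$ and $\zeta=\Pr[y\notin Q]$. Gaussian concentration gives $\Pr[\|y\|>\sqrt d]\le e^{-1/(128s^2)}$. Also $\Pr[|\langle y,v\rangle|>t]\le2e^{-t^2/(32s^2)}$ whenever $\|v\|\le1$. Use a union bound for the second condition in $Q$. For the third, integrate this tail and apply Markov's inequality. Together these give
$$\zeta=O\big(Me^{-1/(3200s^2)}\big).$$
We take $c_2$ large enough that $4ce^4\sqrt{2\zeta}\le\beta/(2M)$.

*Step 2: the estimator.* Start with $\hat v=0$, and run one stage for each $k=1,2,4,\dots,M$. Let $\psi(x,\omega)\in[0,2]$ be $1$ plus the value of $\langle x,v(\omega)\rangle$ clipped to $[-1,1]$. Define
$$\bar\psi(x)=\mathbb E_\pi\psi(x,\omega),\qquad\Psi(x)=-\frac{\|x\|^2}{2s^2}-k\langle x,\hat v\rangle+k\bar\psi(x).$$
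Choose a cubic grid with cells of diameter at most $0.1$. Make it fine enough that $\Psi$ varies by at most 1 on each cell within the ball of radius $\sqrt d+1$. The algorithm can do this because $\bar\psi$ is 1-Lipschitz.

Keep the cells whose centers satisfy $\|x\|\le\sqrt d+0.1$ and $\max_j|\langle x,v_j\rangle|\le0.2$. Their union $U$ contains $Q$, and $\max_j|\langle x,v_j\rangle|\le0.3$ on $U$. Over kept centers $x$ and indices $0\le i\le4k$, make the query
$$W(x,i,\omega_1,\dots,\omega_{4k})=e^{-\|x\|^2/(2s^2)-k\langle x,\hat v\rangle}\;\frac{k^i}{i!}\prod_{l\le i}\psi(x,\omega_l)\prod_{l\le4k}\pi(\omega_l).$$
This is a truncated Poisson estimator [Beskos et al., 2006], and it has size $4kh$. Let $X$ be uniform in the returned cell, and update
$$\hat v\gets\hat v+X/(s^2k).$$
In total there are $O(\log M)$ queries, and the cost is $O(hM)$.

*Step 3: the law of $X$.* Summing $W$ over everything except $x$ gives
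$$e^{\Psi(x)}\Pr\big[\mathrm{Poisson}(k\bar\psi(x))\le4k\big].$$
The probability lies in $[\frac12,1]$ by Markov's inequality. Hence $X$ has density at most $2ce^2\,e^{\Psi(x)}/\int_Ue^\Psi$ on $U$.

Let $b=s^2k(\bar v-\hat v)$, using the estimate before the update. Up to an additive constant, $\Psi(x)$ differs from $\log\varphi_s(x-b)$ by at most $kV(x)$, where
$$V(x)=\mathbb E_\pi\big(|\langle x,v\rangle|-1\big)^+.$$
For $x\in U$, write $x=y+u$ with $y$ the nearest point of $Q$. Then $\max_j|\langle u,v_j\rangle|\le0.4$. By Lemma 4 and $k\le M$,
$$kV(x)\le k\,\mathbb E_\pi\big(|\langle y,v\rangle|-0.1\big)^++k\,\mathbb E_\pi\big(|\langle u,v\rangle|-0.8\big)^+\le1+\frac{\mathrm{dist}(x,Q)^2}{8s^2}.$$

Suppose that $b\in Q/2$. Then $b+Q/4\subset Q$, so $N(b,s^2I)$ gives $Q$ mass at least $1-\zeta\ge\frac12$. Bounding $\int_Ue^\Psi$ from below by $\int_Qe^\Psi$, we find that the density of $X$ is at most
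$$4ce^4\,\varphi_s(x-b)\,\exp\big(\mathrm{dist}(x,Q)^2/(8s^2)\big).$$
Maurey's inequality [1991] states that, for $Z\sim N(b,s^2I)$ and any closed set $Q$,
$$\mathbb E\exp\big(\mathrm{dist}(Z,Q)^2/(4s^2)\big)\le1/\Pr[Z\in Q].$$
By the Cauchy–Schwarz inequality,
$$\Pr[X-b\notin Q/4]\le4ce^4\sqrt{2\zeta}\le\beta/(2M).\tag{9}$$

*Step 4: induction over the stages.* In the first stage, $b=s^2\bar v\in Q/2$. After a stage, the error of the new estimate is $(X-b)/(s^2k)$. Since $k$ doubles, the next value of $b$ is $-2(X-b)$. It lies in $Q/2$ unless the event in (9) occurs.

There are at most $M$ stages. Including Step 1, with probability at least $1-\beta$ the final error is at most
$$\frac{\sqrt d}{4s^2M}=O\big(\sqrt d\,\log(M/\beta)/M\big).$$

*Step 5: first moments.* For a general function $a$, apply the above in $\mathbb R^{d+1}$ to
$$\tilde\pi(\omega)\propto\pi(\omega)\big(A+\|a(\omega)\|\big),\qquad v(\omega)=\frac{(a(\omega),A)}{A+\|a(\omega)\|}.$$
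The mean of $v$ under $\tilde\pi$ is $(\mathbb E_\pi a,A)/(A+\mathbb E_\pi\|a\|)$, whose last coordinate is at least $\frac12$. Let $\epsilon_0$ be the error bound from Step 4. If $\epsilon_0\le\frac14$, output $A\hat v_{1:d}/\hat v_{d+1}$. On the success event $\hat v_{d+1}\ge\frac14$, so the error is at most $4\epsilon_0(A+\|\mathbb E_\pi a\|)\le8A\epsilon_0$. If $\epsilon_0>\frac14$, output $0$, which has error at most $A\le4A\epsilon_0$. ∎

## B Proof of Lemma 3

A nonconstant affine function of a log-concave vector is log-concave. Let $X$ be a centered log-concave random variable with standard deviation $\sigma>0$. Then $\Pr[X\ge0]\ge1/e$, the density of $X$ is at most $1/\sigma$, and $\Pr[|X|>t\sigma]\le e^{1-t}$ for all $t\ge0$ [Lovász and Vempala, 2007, Section 5]. In particular,
$$\Pr[X\ge\sigma/10]\ge1/e-1/10>1/4.\tag{10}$$
Applying (10) to $Y$ proves (a).

For (b), define
$$Z=\begin{cases}Y+1.02(P-1)&\text{if }\lambda=1,\\ Y+8\cdot\mathbf 1[P\ge400]-2&\text{if }\lambda=0.\end{cases}$$
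In both cases $\Lambda\ge Z$. If $\lambda=1$, then $\mathbb E_\nu Z=0$. If $\lambda=0$, then (10) applied to $P-1$ gives $\mathbb E_\nu Z\ge0$.

In both cases $\nu(|Z|>6+3Bt)\le e^{1-t}$, so $\mathbb E_\nu[Z^2e^{|Z|/(6B)}]\le c_3$. For $\eta\le\min\{1/(6B),\,0.005/c_3\}$,
$$\mathbb E_\nu e^{-\eta\Lambda}\le\mathbb E_\nu\big[1-\eta Z+\eta^2Z^2e^{\eta|Z|}\big]\le1+c_3\eta^2\le e^{0.005\eta}.$$
This proves (b). ∎
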